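# The Price of De-randomizing Responsible AI (RAI) Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A Responsible AI (RAI) game asks for a classifier with small worst-case loss over an uncertainty set. Its tractable version is played with randomized ensembles, while the predictor one wants is a deterministic vote. Known bounds lose a factor of two between them. We determine the exact worst-case relation between the two games for the zero-one loss, any number of classes, and every symmetric uncertainty set. For game values below $1/2$, the factor is $1$ for CVaR, $\sqrt2$ for $\chi^2$ balls and $2$ for KL balls. We then ask how many voters the optimal guarantee requires. For divergence constraints, apart from exceptional cases, finitely many voters attain it *exactly* if and only if de-randomization has a positive price. At small game values $v$, the number is seven for every $\chi^2$ ball and asymptotically $\pi\rho^2/(8v^2)$ for the KL ball of radius $\rho$. For CVaR, no finite number suffices.

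## 1 Introduction

Requirements such as tail performance and robustness to subpopulation shift can be expressed by letting an adversary reweight the data. Gupta et al. [2023] call the resulting min-max problems RAI games and define two ensemble versions. In the deterministic game, the learner plays a weighted plurality vote. In the randomized game, it plays a distribution over classifiers. They solve the second game, vote with its solution, and bound the loss from this step by a factor of two for binary labels.

But the learner need not vote with the weights that solve the randomized game. What does the value of the randomized game imply about the *best* vote, and how many voters does that vote need?

We answer both questions for uncertainty sets that treat all examples alike. Let $\phi(p)$ be the RAI risk of a classifier with error $p$, and let $v<1/2$ be the value of the randomized game. The usual argument gives a vote with $\phi(p)\le 2v$. We show that giving extra weight to one voter yields
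$$\phi(2p)\le 2v,$$
and that no deterministic classifier can guarantee more.

Our main results concern the number of voters. Convergence rates for boosting suggest that it should grow without bound as one approaches the optimal guarantee. This is what happens for CVaR, where $\phi$ is linear. When $\phi$ is curved, a fixed number of voters attains the guarantee with no error term, whatever the sample size and the hypothesis class. Under a regularity condition we compute this number: it is the first size at which the slope of the majority function reaches $\phi(m)/(m\phi'(m))$, where $\phi(m)=2v$.

## 2 Problem Setup and Background

Let $\mathcal Y$ be a finite label set and $H$ a finite set of classifiers. Let $P$ be a distribution on $\mathcal X\times\mathcal Y$, either empirical or population, and write $\mathrm{err}(h)=P[h(x)\ne y]$. An ensemble $Q\in\Delta_H$ has randomized loss
$$U_Q(x,y)=\mathbb P_{h\sim Q}[h(x)\neq y].$$
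Its *vote* is $h_{\mathrm{det};Q}(x)=\arg\max_y\mathbb P_{h\sim Q}[h(x)=y]$, with ties broken by a fixed order on labels. The vote can err only where $U_Q\ge1/2$.

An uncertainty set $W$ consists of densities $r\ge0$ with $\mathbb E r=1$. It defines the RAI risk $R(U)=\sup_{r\in W}\mathbb E[rU]$. The two ensemble games have values
$$V_{\rm rand}=\min_Q R(U_Q),\qquad V_{\rm det}=\min_Q R\big(\mathbb I[h_{\mathrm{det};Q}(x)\ne y]\big).$$
Throughout, $U$ is a $[0,1]$-valued random variable, $U^*$ is its nonincreasing rearrangement on $[0,1]$, and $\mathrm{Ber}(p)$ is a Bernoulli variable.

### 2.1 Related Work

**Robust ensembles.** Hu et al. [2018] showed that the $f$-divergence risk of a deterministic classifier is a monotone function of its error. Aigner-Horev et al. [2026] study sample complexity through this function. Zhai et al. [2021] showed that randomized ensembles can beat their members under CVaR. Their bounds, like those of Gupta et al. [2023], use at least order $\epsilon^{-2}$ members for accuracy $\epsilon$.

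**Majority vote bounds.** The C-bound [Lacasse et al., 2006; Wu et al., 2021] and the tandem bound $4\,\mathbb EU_Q^2$ [Masegosa et al., 2020] control the vote of $Q$ itself. Theisen et al. [2023] and Kim et al. [2024] gain a factor of two under a *competence* assumption on $Q$. We change the weights and need no such assumption. Votes of classifiers sampled from $Q$ appear in Schapire et al. [1998] and Lacasse et al. [2010].

**Soft thresholds.** Freund and Schapire [1997] halve the AdaBoost error bound by randomizing the final prediction. Holenstein [2005] uses a clipped linear function of the vote share to prove the tight hard-core lemma. This is the closest precedent for Theorem 1, and we use his function. With two labels and a tunable threshold, that theorem would follow from his idea by a short argument. What we add there is a realization by plain weighted votes, for any number of labels.

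**Intersecting families.** Our committees are the extremal families in the profile polytope of Erdős, Frankl and Katona [1985]. Lemma 11 is a form of their theorem, proved with the circle method of Katona [1972]. We know of no precedent for the dichotomy and the exact sizes in Section 5.2.

## 3 Symmetric RAI Games

**Definition 1 (Symmetric risks).** A risk is *symmetric* if $R(U)=\sup_{\sigma\in\Sigma}\int_0^1\sigma U^*$ for some set $\Sigma$ of nonincreasing probability densities on $[0,1]$. We write $\phi(p)=R(\mathrm{Ber}(p))$.

Every permutation-invariant set of sample weights gives a symmetric risk. The function $\phi$ is nondecreasing and lower semicontinuous, with $\phi(0)=0$ and $\phi(1)=1$. A deterministic classifier $h$ has risk $\phi(\mathrm{err}(h))$.

**Definition 2 (Divergence sets).** A *divergence set* consists of the densities satisfying finitely many constraints $\mathbb Ef_i(r)\le c_i$. Here $f_i:[0,\infty)\to\mathbb R\cup\{\infty\}$ is convex and lower semicontinuous, with $f_i(1)\le c_i$.

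These are the sets in Equation (5) of Gupta et al. [2023], with infinite values allowed. They give symmetric risks: by Jensen's inequality we may take $r$ to be a function of $U$, and rearranging $r$ preserves the constraints. For $0<p<1$, the value $\phi(p)$ is the largest $q\le1$ such that
$$p\,f_i\Big(\frac qp\Big)+(1-p)\,f_i\Big(\frac{1-q}{1-p}\Big)\le c_i\quad\text{for all }i.\tag{1}$$
The left side is jointly convex in $(p,q)$, so $\phi$ is concave.

**Definition 3 (Optimal guarantees).** Fix a symmetric risk and $0<v<1/2$. Let $p_T(v)$ be the supremum, over all $(P,H)$ with $V_{\rm rand}\le v$, of the least error of a vote with at most $T$ members. Define $p_\infty(v)$ in the same way with no size limit. Set
$$m=m(v)=\max\{p:\phi(p)\le2v\},\qquad T^*(v)=\inf\{T\in\mathbb N:p_T(v)=p_\infty(v)\}.$$

| Uncertainty set | $\phi(p)$, while below $1$ | Worst $V_{\rm det}/V_{\rm rand}$ | $T^*(v)$ for small $v$ |
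|---|---|---|---|
| CVaR: $r\le1/\alpha$, with $\alpha<1$ | $p/\alpha$ | $1$ | $\infty$ |
| $\chi^2$: $\mathbb E(r-1)^2\le\rho$ | $p+\sqrt{\rho p(1-p)}$ | $\sqrt2$ | $7$ |
| KL: $\mathbb E\,r\log r\le\rho$ | root $q>p$ of $\mathrm{kl}(q,p)=\rho$ | $2$ | $\sim\pi\rho^2/(8v^2)$ |

*Table 1: Our results for three standard sets. Here $\rho>0$, $\mathrm{kl}$ is the binary relative entropy, and ratios are suprema over $0<V_{\rm rand}<1/2$.*

## 4 Going from Randomized to Deterministic Ensembles

We single out one member of the ensemble, the *chair*, and increase its weight.

**Theorem 1.** *For every ensemble $Q$ there are $h\in\mathrm{supp}(Q)$ and $t\in(0,1/2)$ such that the error $p$ of the vote of $(1-t)Q+t\delta_h$ satisfies*
$$(1-2\eta)\,p\le\mathbb E(U_Q-\eta)_+\qquad\text{for all }\eta\ge0.\tag{2}$$
*This one vote satisfies $\phi(2p)\le2R(U_Q)$ for every symmetric risk with $R(U_Q)<1/2$. Moreover,*
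$$p_\infty(v)=m(v)/2,$$
*and the lower bound holds against all deterministic classifiers.*

Thus the largest $V_{\rm det}$ compatible with $V_{\rm rand}\le v$ is exactly $\phi(m/2)$.

**Corollary 2.** *The worst-case ratios are as given in Table 1.*

See Appendix B for both proofs. For CVaR, the advantage of randomization over single classifiers found by Zhai et al. [2021] therefore disappears against votes whenever $V_{\rm rand}<1/2$.

**Remark 3.** Changing the weights is necessary. Take a divergence set, $0<m'<m$, and a large odd number $N$ of binary classifiers. On an event of probability $m'$, let a uniformly random set of $(N+1)/2$ of them err, and elsewhere let none err. By symmetry and convexity, the uniform ensemble solves the randomized game. Its risk is $\frac{N+1}{2N}\phi(m')\le v$, but its vote has error $m'$, nearly twice the optimal guarantee.

## 5 Algorithms

### 5.1 Methods

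**Definition 4 (Committees).** For $0\le k<T/2$, a $(T,k)$-*committee* is a vote of $h_1,\dots,h_T$, with repetitions allowed. The chair $h_1$ has weight $T-2k$ and the others have weight $1$.

The chair's side is outweighed exactly when it has at most $k$ members. So $k=0$ gives a single classifier, and $k=(T-1)/2$ gives an unweighted vote. If the members err independently with probability $u$, the erring members hold most of the weight with probability
$$g_{T,k}(u)=u+\sum_{j=1}^k\binom{T-1}{j-1}\big[u^{T-j}(1-u)^j-u^j(1-u)^{T-j}\big].\tag{3}$$
Let $e_T(U)=\min_k\mathbb E\,g_{T,k}(U)$. The following procedure is the method of conditional expectations.

> **Algorithm 1: Committee selection**
>
> **Input:** ensemble $Q$, size $T$.
>
> For each $0\le k<T/2$, and for $i=1,\dots,T$:
> 1. Let $w_i(x,y)$ be the probability that member $i$ decides whether the erring members hold most of the weight. Here $h_1,\dots,h_{i-1}$ are fixed, and later members err independently with probability $U_Q(x,y)$.
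> 2. Set $h_i\leftarrow\arg\min_{h\in H}\mathbb E\big[w_i\,\mathbb I[h(x)\ne y]\big]$.
>
> **Return** the committee with the least error.

**Proposition 4.** *Algorithm 1 returns a vote with error at most $e_T(U_Q)$. For every symmetric risk, committees are worst-case optimal among votes of their size:*
$$p_T(v)=\sup\{e_T(U):R(U)\le v\}.$$

### 5.2 Number of Voters

**Theorem 5 (Dichotomy).** *Let $W$ be a divergence set, and suppose $m=m(v)>0$.*

1. ***(Positive price.)*** *Suppose $\phi$ is not linear on $[0,m]$, and $\phi(m+z)=\phi(m)+\phi'(m)z+O(z^2)$. Then $\phi(m/2)>v$ and $T^*(v)<\infty$.*
2. ***(No price.)*** *Suppose $\phi(p)=p/\alpha$ on $[0,m']$ for some $m'>m$ and $\alpha<1$. Then $\phi(m/2)=v$ and $p_T(v)=p_\infty(v)+\Theta(1/T)$. In particular, $T^*(v)=\infty$.*

The implied constants depend only on $W$ and $v$. A concave function has the required expansion almost everywhere. Hence the theorem covers almost every $v$ with $m(v)>0$, except for the ordinary expected risk, where one voter suffices.

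For odd $T$, let $\mathrm{Maj}_T=g_{T,(T-1)/2}$ be the curve of the unweighted vote. Its slope at $1/2$ is
$$S_T=T\binom{T-1}{(T-1)/2}2^{1-T}\sim\sqrt{2T/\pi},\qquad S_3=\tfrac32,\quad S_5=\tfrac{15}8,\quad S_7=\tfrac{35}{16}.$$

**Theorem 6 (Exact size).** *Let $W$ be a divergence set with $\phi(0+)=0$. Suppose that on some interval $(0,\bar p]$ the function $\phi$ is differentiable, and $s(p)=\phi(p)/(p\phi'(p))$ is nonincreasing and larger than $3/2$. Then for all sufficiently small $v$,*
$$T^*(v)=\min\{T\text{ odd}:S_T\ge s(m(v))\}.$$
*The optimal guarantee is attained by unweighted votes.*

**Corollary 7.** *Fix $\rho>0$.*

1. *For the KL ball, $T^*(v)\sim\pi\rho^2/(8v^2)$ as $v\to0$.*
2. *For the $\chi^2$ ball, $T^*(v)\le7$ whenever $v\le\frac1{4(1+\rho)}$, and $T^*(v)=7$ for all sufficiently small $v$.*

See Appendix C for the proofs.

**Remark 8.** The number seven comes from the mixture $g=\frac35\mathrm{Maj}_5+\frac25\mathrm{Maj}_7$, which satisfies
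$$2u^2-g(u)=u^2(1-2u)^2(2+2u-5u^2+2u^3)\ge0\quad\text{on }[0,1].$$
So every ensemble has five or seven members, possibly repeated, whose unweighted vote has error at most $2\,\mathbb EU_Q^2$. This is half the tandem bound for the full vote.

## 6 Generalization Guarantees

### 6.1 Population RAI Games

**Corollary 9.** *Fix a symmetric risk and $0<\tau\le1/2$. Over all $H$ and all distributions with Bayes error $\tau$, the least possible $V_{\rm rand}$ is $\phi(2\tau)/2$.*

The lower bound is Theorem 1, since every vote has error at least $\tau$; it is trivial if $V_{\rm rand}\ge1/2$. The example in Appendix B.1, with $2\tau$ in place of $m$, attains it.

The Bayes classifier is therefore optimal against randomized ensembles on all such distributions if and only if $\phi(2\tau)=2\phi(\tau)$. This fails for $\chi^2$ and KL balls. For the zero-one loss, Proposition 9 of Gupta et al. [2023] should thus be read as a comparison with deterministic classifiers, which is the case its proof treats.

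### 6.2 Finite Samples

**Corollary 10.** *Let $W$ be a divergence set with $m>0$ and $T=T^*(v)<\infty$. Suppose the population game has $V_{\rm rand}\le v$. Draw $n$ independent examples, and choose the $T$-member committee with the fewest mistakes. With probability at least $1-\delta$, its population RAI risk is at most*
$$\phi(m/2)\,\big(1+O(\sqrt\epsilon+\epsilon)\big),\qquad\epsilon=\frac{\log(2T|H|^T/\delta)}{mn}.$$

Indeed, there are at most $T|H|^T$ committees, and by Proposition 4 one has error at most $m/2$. Bernstein's inequality and a union bound give error at most $\frac m2(1+O(\sqrt\epsilon+\epsilon))$. Concavity of $\phi$ then gives the claim.

## 7 Conclusion

For symmetric uncertainty sets, the function $\phi$ determines exactly what the randomized RAI game guarantees about the deterministic one. For divergence sets, at almost every game value, it also determines whether finitely many voters attain that guarantee. Finding the corresponding quantity for sets that combine known groups with divergence constraints remains open.

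## A Limitations

- Optimality is in the worst case over instances. On a particular dataset, a large vote may beat every small one.
- Theorem 5 leaves out a null set of game values, and Theorem 6 needs $v$ to be small. We treat only the zero-one loss.
- Symmetry is needed. For Group DRO, let two groups each put mass $2v$ on a common input, with opposite labels. Take two classifiers that disagree there and are correct elsewhere. Then $V_{\rm rand}=v$ and $V_{\rm det}=2v$.

## B Proofs for Section 4

For $s\ge1$, let $\Lambda_s(u)$ be $\frac12+s(u-\frac12)$ clipped to $[0,1]$. Then $\Lambda_s(1-u)=1-\Lambda_s(u)$, and
$$\Lambda_s(u)=\min\Big\{1,\frac{(u-\eta)_+}{1-2\eta}\Big\}\quad\text{when }s=\frac1{1-2\eta}.\tag{4}$$

### B.1 Theorem 1

Write $U=U_Q$. For $\theta\in(0,1/2)$ and $h\in\mathrm{supp}(Q)$, consider the vote with weights proportional to $Q+(1-2\theta)\delta_h$. These are finitely many distinct classifiers. Let $p$ be their least error.

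The total weight is $2-2\theta$. So the vote can err only if $U\ge1-\theta$, or if $h$ errs and $U\ge\theta$. For $h\sim Q$, its error probability at an example with $U=u$ is thus at most
$$u\,\mathbb I[u\ge\theta]+(1-u)\,\mathbb I[u\ge1-\theta].$$
Fix $\eta\in(0,1/2)$ and $s=1/(1-2\eta)$. Draw $\theta$ with the continuous distribution function $F(\theta)=\Lambda_s(\theta)/\theta$ on $(0,1/2]$. For $u\le1/2$, the display averages to $uF(u)=\Lambda_s(u)$. For $u>1/2$, it averages to $1-\Lambda_s(1-u)=\Lambda_s(u)$. Hence $p\le\mathbb E\Lambda_s(U)$, and (4) gives (2). The case $\eta=0$ follows by continuity, and $\eta\ge1/2$ is trivial.

Let $M=\frac12\mathrm{Ber}(\min\{2p,1\})$. By (2), $\mathbb E(M-\eta)_+\le\mathbb E(U-\eta)_+$ for all $\eta\ge0$. Since
$$\int_0^tU^*=\min_{\eta\ge0}\{t\eta+\mathbb E(U-\eta)_+\},$$
we have $\int_0^tM^*\le\int_0^tU^*$ for all $t$. Every $\sigma\in\Sigma$ is a nonnegative mixture of indicators of intervals $[0,t]$, so $R(M)\le R(U)$. If $R(U)<1/2$, this forces $2p<1$ and $\phi(2p)\le2R(U)$. Thus $p_\infty(v)\le m/2$.

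For the lower bound, let one input have probability $m$ and a uniformly random binary label. Take two classifiers that disagree there and are correct elsewhere. Their uniform mixture has risk $\phi(m)/2\le v$, while every deterministic classifier has error at least $m/2$. ∎

### B.2 Corollary 2

By Theorem 1, the ratio is the supremum of $2\phi(m/2)/\phi(m)$ over $0<\phi(m)<1$. For CVaR this is $1$.

For $\chi^2$, the function $\phi(p)/\sqrt p=\sqrt p+\sqrt{\rho(1-p)}$ increases on $(0,1/(1+\rho))$, which is where $\phi<1$. So the ratio is at most $\sqrt2$, and it tends to $\sqrt2$ as $m\to0$.

For KL, the value $q=\phi(p)$ satisfies $q\log(q/p)-q\le\rho\le q\log(q/p)$. Thus, as $p\to0$,
$$q\to0,\qquad\log(q/p)=\rho/q+O(1).\tag{5}$$
It follows that $\phi(p)\sim\rho/\log(1/p)$, so the ratio tends to its upper bound $2$. ∎

## C Proofs for Section 5

Let $\mathcal G_T$ be the convex hull of the curves $g_{T,k}$. Then $e_T(U)\le\mathbb Eg(U)$ for every $g\in\mathcal G_T$. Write $B_u$ for a binomial variable with parameters $(T,u)$.

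### C.1 Proposition 4

**Lemma 11.** *The function $u\mapsto\mathbb E\,a_{B_u}$ belongs to $\mathcal G_T$ in both of the following cases.*

1. *There are $T$ voters with nonnegative weights admitting no tie, and $a_j$ is the fraction of $j$-sets that hold most of the weight.*
2. *$a_j=\Lambda_s(j/T)$ for some $s\ge1$.*

*Proof.* In both cases $a_0=0$ and $a_j+a_{T-j}=1$. We claim that $\beta_j=Ta_j/j$ lies in $[0,1]$ and is nondecreasing for $1\le j<T/2$. In case 2, this follows from (4).

In case 1, place the voters on a circle in random order, and let $n_j$ count the winning arcs of length $j$. Then $\mathbb En_j=Ta_j$. Winning sets intersect pairwise, and for $j\le T/2$ at most $j$ arcs of length $j$ can do so [Katona, 1972]. Hence $n_j\le j$. If $n_j>0$, extending the winning arcs in both directions gives $n_{j+1}\ge n_j+1$. Therefore $n_{j+1}/(j+1)\ge n_j/j$, and taking expectations proves the claim.

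For $j<T/2$, the winning fraction of the $(T,k)$-committee is $\frac jT\mathbb I[k<j]$. Choose $k$ at random with $\mathbb P[k<j]=\beta_j$. This reproduces $a_j$ for $j<T/2$, and by complementation for all $j$. ∎

*Upper bound.* In Algorithm 1, track the probability that the erring members hold most of the weight. It starts at $\mathbb Eg_{T,k}(U_Q)$. At each example it is affine in the loss of member $i$, with coefficient $w_i$. A best response does at least as well as a draw from $Q$, so the probability never increases. At the end it bounds the error of the vote.

*Lower bound.* Let $R(U)\le v$ and let $N$ be large. Draw $U$, and then a uniform subset of $[N]$ of size $\lfloor NU\rfloor$. Draw an independent uniform label $y\in\{\pm1\}$. Set $x_i=-y$ on the subset and $x_i=y$ elsewhere, and let $h_i(x)=x_i$. The uniform ensemble has loss at most $U$, so $V_{\rm rand}\le v$.

Given $U$, the errors of any $T$ distinct classifiers are within $O(T^2/N)$ in total variation of independent $\mathrm{Ber}(U)$ variables. By Lemma 11, a vote of these classifiers that admits no tie has error at least $e_T(U)-O(T^2/N)$.

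A tie costs $1/2$, because $y$ is independent of the error pattern. So the error of a vote with ties is the average of the errors of two votes without ties, obtained by slightly raising and lowering one positive weight. Letting $N\to\infty$ finishes the proof. ∎

### C.2 Theorem 5

We work on $[0,1]$ with Lebesgue measure and take $U=U^*$. Since $0<m<1$ and $\phi$ is concave, $\phi(m)=2v$. We need two lemmas.

**Lemma 12.** *Let $A\subset[0,1]$ and $\xi:A\to(1,\infty)$ satisfy $\int_A\xi=1$. Then $W$ contains the density that equals $\xi\,\phi(1/\xi)$ on $A$ and is constant elsewhere.*

*Proof.* Apply (1) with $p=1/\xi$ and $q=\phi(1/\xi)$, multiply by $\xi$, and integrate:
$$\int_Af_i(\xi q)+\int_A(\xi-1)\,f_i\Big(\frac{\xi(1-q)}{\xi-1}\Big)\le c_i.$$
The weight $\xi-1$ has total mass $1-|A|$. By Jensen's inequality, the second term is at least $(1-|A|)f_i(r_0)$, where $r_0=(1-\int_A\xi q)/(1-|A|)$. ∎

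**Lemma 13.** *Let $\kappa>0$ and let $J\subset(1,\infty)$ be a compact interval. There is a $T$ such that, for every $s\in J$, some $g\in\mathcal G_T$ satisfies*
$$g(u)\le\max\Big\{\kappa u^2,\ \tfrac12+s(u-\tfrac12)+\kappa(u-\tfrac12)^2\Big\}\quad\text{on }[0,1].$$

*Proof.* Take a compact interval $I\subset(1,\infty)$ with $J$ in its interior. Choose $d>0$ so that, for $t\in I$, the kinks of $\Lambda_t$ are at distance at least $4d$ from $0$, $\frac12$ and $1$. Let $G_t(u)=\mathbb E\Lambda_t(B_u/T)$. It belongs to $\mathcal G_T$ by Lemma 11, and $G_t(\frac12)=\frac12$. As $T\to\infty$, the following hold uniformly in $t\in I$.

(i) $|G_t-\Lambda_t|\le t/(2\sqrt T)$, by the binomial variance bound.

(ii) $G_t'\to t$ and $G_t''\to0$ uniformly on $|u-\frac12|\le d$. These derivatives are $T$ and $T(T-1)$ times binomial averages of the first and second differences of $j\mapsto\Lambda_t(j/T)$. Between the kinks the differences are $t/T$ and $0$. All other indices have exponentially small probability.

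(iii) For $u\le d$ and $j=\lceil4dT\rceil$, eventually
$$G_t(u)\le\mathbb P[B_u\ge j]\le\binom Tju^j\le(e/4)^j(u/d)^2\le\kappa u^2.$$

By (ii) and the intermediate value theorem, there is $t=s+o(1)$ with $G_t'(\frac12)=s$. Take $g=G_t$. The bound holds on $|u-\frac12|\le d$ by Taylor's theorem and (ii), and on $[0,d]$ by (iii). Elsewhere its right side is at least $\Lambda_s(u)+\kappa d^2$, so it follows from (i). ∎

**Proof of part 1.** Since $\phi$ is concave and not linear on $[0,m]$, we have $\phi(m/2)>v$ and $\gamma:=\phi(m)-m\phi'(m)>0$.

Let $R(U)\le v$ and $A=[0,m]$. Let $a$ and $b$ be the averages of $U$ on $A$ and $A^c$, and let $\Gamma=\int_A(U-a)^2$. The function $\Psi(\xi)=\xi\phi(1/\xi)$ satisfies
$$\Psi(1/m+z)\ge2v/m+\gamma z-Lz^2$$
for some $L\ge0$ and all small $|z|$. Fix $\delta>0$ so small that this holds for $|z|\le\delta$, that $1/m-\delta>1$, and that $c:=\gamma\delta-L\delta^2>0$.

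Apply Lemma 12 with $\xi=1/m+\delta(U-a)$. Since $0\le U-b\le1$ on $A$,
$$v\ge b+\int_A(U-b)\Psi(\xi)\ge b+2v(a-b)+c\,\Gamma.$$
With $\Delta=\frac12-a$, this reads $(1-2v)b+c\,\Gamma\le2v\Delta$. So $\Delta\ge0$, and both $b$ and $\Gamma$ are $O(\Delta)$. Consequently
$$D:=\int_A(U-\tfrac12)^2+\int_{A^c}U^2\le\Gamma+m\Delta^2+b=O(\Delta).$$
Thus there is $\kappa\in(0,1)$, independent of $U$, such that
$$\int_A(U-\tfrac12)+\kappa D\le0.\tag{6}$$

Let $\eta=U(m)$, so that $0\le\eta\le a\le\frac12$. Define
$$s=\frac1{1-2\eta+2\kappa\eta-\kappa/2}\in J:=\Big[\frac1{1-\kappa/2},\frac2\kappa\Big],$$
$$q_0(u)=s\kappa u^2,\qquad q_1(u)=\tfrac12+s(u-\tfrac12)+s\kappa(u-\tfrac12)^2.$$
Then $q_1(u)-q_0(u)=s(1-\kappa)(u-\eta)$. Lemma 13 gives $g\in\mathcal G_T$ with $g\le\max\{q_0,q_1\}$, where $T$ does not depend on $U$. Since $U\ge\eta$ on $A$ and $U\le\eta$ on $A^c$, inequality (6) yields
$$e_T(U)\le\int_Aq_1(U)+\int_{A^c}q_0(U)=\frac m2+s\Big(\int_A(U-\tfrac12)+\kappa D\Big)\le\frac m2.$$
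By Proposition 4, $p_T(v)=m/2$. ∎

**Proof of part 2.** Here $m/2=\alpha v$, so $\phi(m/2)=v$. By concavity, $\phi(p)\le p/\alpha$ for all $p$.

*Lower bound.* For $T\ge4$, set
$$u=1-\frac1T,\qquad\eta=\frac v{8T},\qquad\mu=\frac{\alpha(v-\eta)}{u-\eta},\qquad U=\eta+(u-\eta)\mathrm{Ber}(\mu).$$
Then $R(U)=\eta+(u-\eta)\phi(\mu)\le v$. For $k=0$, we have $\mathbb Eg_{T,0}(U)=\alpha v+(1-\alpha)\eta$. For $k\ge1$, every summand in (3) is positive at $u$, and the first is at least $\frac1{eT}-T^{-3}\ge\frac1{4T}$. Hence
$$\mathbb Eg_{T,k}(U)\ge\mu u\Big(1+\frac1{4T}\Big)\ge\alpha v\Big(1-\frac1{8T}\Big)\Big(1+\frac1{4T}\Big)\ge\alpha v\Big(1+\frac1{9T}\Big).$$
So $e_T(U)\ge m/2+\Omega(1/T)$.

*Upper bound.* Let $R(U)\le v$, and put $\eta=U(m')$ and $w=m/(2m')<1/2$. By (1), $W$ contains a density equal to $1/\alpha$ on $[0,m']$. Therefore
$$m'\eta+\mathbb E(U-\eta)_+=\int_0^{m'}U\le\frac m2.$$
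This gives $\eta\le w$ and $\mathbb E(U-\eta)_+\le\frac m2(1-\eta/w)$.

Fix $1<\lambda<1/(2w)$, and $\theta>0$ with $e^\theta-1\le\lambda\theta$. By monotone coupling, $F(u)=\mathbb E(B_u/T-\lambda\eta)_+$ is nondecreasing and $1$-Lipschitz. Also,
$$F(\eta)\le\frac{\mathbb Ee^{\theta(B_\eta-\lambda\eta T)}}{\theta T}\le\frac{e^{T\eta(e^\theta-1-\lambda\theta)}}{\theta T}\le\frac1{\theta T}.$$
Apply Lemma 11 and (4) with $s=1/(1-2\lambda\eta)$. Using $2\lambda<1/w$, we get
$$e_T(U)\le\frac{F(\eta)+\mathbb E(U-\eta)_+}{1-2\lambda\eta}\le\frac m2+\frac1{(1-2\lambda w)\theta T}.\qquad∎$$

### C.3 Theorem 6

**Lemma 14.** *Let $s>3/2$, and let $T$ be the least odd integer with $S_T\ge s$. Let $g$ be the convex combination of $\mathrm{Maj}_{T-2}$ and $\mathrm{Maj}_T$ with $g'(\frac12)=s$. Then $g\in\mathcal G_T$, and*
$$g(u)\le\tfrac12(2u)^s\ \text{ on }[0,1],\qquad g(u)\le\tfrac14(4u)^{16s/15}\ \text{ on }[0,\tfrac14].$$

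*Proof.* Membership follows from Lemma 11. Write $T=2j+3$ with $j\ge1$. Since $S_{T+2}/S_T=(T+2)/(T+1)$, the sequence $S_{2j+3}/(j+1)$ decreases from $15/16$. So $j+1\ge16s/15$.

Let $w=4u(1-u)$. From $\mathrm{Maj}_{2j+1}'=S_{2j+1}w^j$ we get $g'=w^j(c_0+c_1w)$, with $c_0,c_1\ge0$ and $c_0+c_1=s$. Integrating $g'\le s(4u)^j$ proves the second bound.

The first bound is an equality at $0$ and $\frac12$. On $[\frac12,1]$ it follows from $g'\le s\le s(2u)^{s-1}$. On $(0,\frac12]$, put $z=2u$. The ratio of the two derivatives is
$$z^{j+1-s}(2-z)^j\big(c_0+c_1z(2-z)\big)/s.$$
This is log-concave and equals $1$ at $z=1$, so the set where it is at least $1$ is an interval ending at $1$. Hence $g(u)-\frac12(2u)^s$ first decreases and then increases on $[0,\frac12]$. It vanishes at both ends, so it is nonpositive. ∎

Shrink $\bar p$ so that $\phi(\bar p)<1$, and set $u_1=v/(\bar p(1-\phi(\bar p)))$. Take $v$ so small that $m<\bar p$ and $(4u_1)^{16/15}\le2v$. Let $s=s(m)$, and let $T$ and $g$ be as in Lemma 14.

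**Fewer than $T$ voters fail.** Each summand in (3) has positive derivative at $\frac12$. For $T-1$ voters, the largest $k$ gives the curve $\mathrm{Maj}_{T-2}$: both rules have winning fractions $0$, $\frac12$ and $1$ below, at and above the middle size. So $g_{T-1,k}'(\frac12)\le S_{T-2}<s$ for all $k$.

For $p$ near $m$, the variable $U_p=\frac v{\phi(p)}\mathrm{Ber}(p)$ has risk $v$. At $p=m$,
$$\mathbb Eg_{T-1,k}(U_p)=\frac m2,\qquad\frac{d}{dp}\,\mathbb Eg_{T-1,k}(U_p)=\frac12\Big(1-\frac{g_{T-1,k}'(1/2)}s\Big)>0.$$
Taking $p$ slightly above $m$ shows that $p_{T-1}(v)>m/2$.

**$T$ voters suffice.** By assumption, $\log\phi$ is convex in $\log p$ on $(0,\bar p]$. Its tangent at $m$ gives
$$\phi(p)\ge2v\,(p/m)^{1/s}\qquad\text{for }0<p\le\bar p.\tag{7}$$
Let $g_0=m/(2\bar p)$. Taking $p=\bar p$ in (7) shows $g_0\ge\frac12(2v)^s$. We claim that
$$g(u)\le g_0\,u/u_1\quad\text{whenever }g(u)<g_0.\tag{8}$$
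This is clear for $u\ge u_1$. For $u<u_1$, Lemma 14 gives $g(u)\le\frac u{u_1}\cdot\frac14(4u_1)^{16s/15}\le\frac u{u_1}g_0$.

Let $R(U)\le v$ and $A_0=\{g(U)\ge g_0\}$. If $\int_{A_0}g(U)\le m/2$, put $A=A_0$. Otherwise, choose $A\subset A_0$ with $\int_Ag(U)=m/2$. Let $\theta=\frac2m\int_Ag(U)\le1$.

Suppose $\theta>0$. Apply Lemma 12 with $\xi=2g(U)/(\theta m)\ge1/\bar p$, obtaining $r\in W$. By Lemma 14, $m\xi\le(2U)^s/\theta$. So on $A$, inequality (7) gives
$$rU\ge2v\,\xi\,(m\xi)^{-1/s}U\ge v\theta^{1/s}\xi\ge v\theta\xi.$$
Also $\int_Ar\le\phi(\bar p)$, so $r\ge1-\phi(\bar p)$ on $A^c$. From $\int rU\le v$ we conclude that
$$\int_{A^c}U\le(1-\theta)\,\bar p\,u_1.\tag{9}$$
If $\theta=0$, then (9) follows from $\mathbb EU\le v$.

The second choice of $A$ is now impossible, since it has $\theta=1$ and $\int_{A^c}U>0$. So $A=A_0$, and (8) and (9) give
$$\mathbb Eg(U)\le\theta\,\frac m2+g_0\,\bar p\,(1-\theta)=\frac m2.$$
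Since $g$ mixes unweighted votes of sizes $T-2$ and $T$, one such vote attains this bound. ∎

### C.4 Corollary 7

**KL.** Let $q=\phi(p)$ and $\lambda=\log\frac{q(1-p)}{p(1-q)}$. Differentiating $\mathrm{kl}(q,p)=\rho$ gives
$$s(p)=\frac\lambda{1-e^{-\lambda}},\qquad p\,\frac{d\lambda}{dp}=\frac1{s(p)(1-q)}-\frac1{1-p}.$$
By (5), $s(p)=\rho/q+O(1)\to\infty$. So $\lambda$, and hence $s$, decreases in $p$ near $0$. Theorem 6 applies with $s(m)=\rho/(2v)+O(1)$, and $S_T\sim\sqrt{2T/\pi}$ gives the claim.

**$\chi^2$, small $v$.** Near $0$, the function $1/s(p)$ is analytic in $\sqrt p$ and equals $\frac12+\frac12\sqrt{p/\rho}+O(p)$. So $s(p)$ increases to $2$ as $p\downarrow0$. Since $S_5<2<S_7$, Theorem 6 gives $T^*(v)=7$.

**$\chi^2$, explicit range.** Let $\beta=(1+\rho)^{-1/2}$ and assume $4v\le\beta^2$. We use the dual formula of Duchi and Namkoong [2021]:
$$R(U)=\min_{\eta\in\mathbb R}\big\{\eta+\beta^{-1}\|(U-\eta)_+\|_2\big\}.$$
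The minimum is attained because $\beta<1$. Let $R(U)\le v$, let $\eta\le v$ be a minimizer, and let $M=\frac12\mathrm{Ber}(m)$. Since $R(M)=v$,
$$\|(U-\eta)_+\|_2\le\beta(v-\eta)\le\|(M-\eta)_+\|_2.\tag{10}$$
Evaluating the dual objective for $M$ at $0$ also gives $2\beta^2v^2\le m/2$.

The curve of Lemma 14 for $s=2$ is
$$g=\tfrac35\mathrm{Maj}_5+\tfrac25\mathrm{Maj}_7=6u^3+5u^4-30u^5+28u^6-8u^7.$$
It satisfies $g\le2u^2$ on $[0,1]$ and $g\le8u^3$ on $[0,\frac14]$.

*Case $\eta\le0$.* Squaring (10) gives $\mathbb EU^2+2|\eta|\,\mathbb EU\le\frac m2(\frac12+2|\eta|)$. Since $e_7(U)\le\min\{\mathbb EU,2\,\mathbb EU^2\}$, we get $e_7(U)\le m/2$.

*Case $\eta>0$.* Put $\zeta=2\sqrt\eta<1$, and define $\theta\in[0,1]$ by $4v=(1-\theta)\zeta^2+\theta$. For $z=4u$,
$$\sqrt{8g(u)}\le\min\{z,z^{3/2}\}\le\zeta^3+\frac{1-\zeta^3}{1-\zeta^2}(z-\zeta^2)_+.$$
The last step uses the chord of $z^{3/2}$ on $[\zeta^2,1]$, whose slope is at least $1$. Minkowski's inequality and (10) give
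$$\sqrt{8\,\mathbb Eg(U)}\le\zeta^3+\beta\theta(1-\zeta^3)=4\beta v+\zeta^2\big[\zeta-\beta(1-\theta+\theta\zeta)\big].$$
The bracket is nonpositive, because $\beta\ge\sqrt{4v}\ge(1-\theta)\zeta+\theta$ and
$$\big((1-\theta)\zeta+\theta\big)(1-\theta+\theta\zeta)=\zeta+\theta(1-\theta)(1-\zeta)^2\ge\zeta.$$
Hence $e_7(U)\le\mathbb Eg(U)\le2\beta^2v^2\le m/2$. Proposition 4 completes the proof. ∎
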